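# A Direct Proof of the σ-SDP Convergence Bound for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sundararajan, Hu, and Lessard showed that two small matrix inequalities certify a linear convergence rate for the EXTRA algorithm on every network with a given spectral gap. We give a short, self-contained proof of their theorem. One inequality is evaluated at each agent's deviation from the network mean, the other is evaluated at the mean, and the results are added. The argument uses no network-sized matrix inequality, Kronecker product, or change of basis, and it treats all dimensions at once. It yields exactly the certified rate and also covers the other algorithms considered by those authors.

## 1 Introduction

Suppose each of $n$ agents holds a smooth, strongly convex function $f_i:\mathbb{R}^d\to\mathbb{R}$. By communicating over a graph, the agents seek

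$$x^\star:=\operatorname*{arg\,min}_{x\in\mathbb{R}^d}\ \frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

The EXTRA algorithm [6] uses a stepsize $\eta$ and two *gossip matrices* $W=\{w_{ij}\}$ and $V=\{v_{ij}\}$, both symmetric and doubly stochastic. From arbitrary points $x_i^0$, it sets $x_i^1=\sum_j w_{ij}x_j^0-\eta\nabla f_i(x_i^0)$ and iterates

$$x_i^{k+2}=x_i^{k+1}+\sum_{j=1}^n w_{ij}x_j^{k+1}-\frac12x_i^k-\frac12\sum_{j=1}^n v_{ij}x_j^k-\eta\big(\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\big). \tag{2}$$

The main result of Sundararajan, Hu, and Lessard [7, Theorem 7] bounds the convergence rate of (2) by a semidefinite program, the *σ-SDP*, whose size depends on neither $n$ nor $d$. Their proof follows the control-theoretic approach of [2]. It removes $d$ by a reduction from [2, §4.2], writes $W$ and $V$ as perturbations of a rank-one matrix, and forms a feedback system with $3n$ states and $3n$ inputs. A lemma on Kronecker products relates the matrix inequality for this system to two small ones, and a general stability lemma gives the rate.

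Later work treats related programs for time-varying graphs [8, 9]. The most direct argument we know is in the appendix of Van Scoy and Lessard [9]. It completes the normalized all-ones vector to an orthonormal basis, tests one small inequality along each basis vector, and reassembles the results as Kronecker quadratic forms. The same change of basis is used for performance estimation in [1].

**Main contributions.** We prove the theorem of [7] in the agents' own coordinates. The first inequality of the σ-SDP describes the update (2) of a single agent, with its two incoming messages as free variables. The deviations from the network mean obey this same update, so they can be substituted as they stand. Although they are linearly dependent, no basis for their span is needed. This removes the feedback system, the dimension reduction, and both lemmas of [7], as well as the change of basis and reassembly in [9]. The elementary identity "second moment = variance + squared mean" takes their place.

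The Lyapunov function is the one implicit in [7] and explicit in [8, 9], and the plan of adding a consensus inequality to a disagreement inequality is also found in those works. What we simplify is the proof that this function decreases. Working with deviations from the mean is itself common in hand-derived analyses such as [5].

Section 2 collects the elementary facts we need, and Section 3 writes out the σ-SDP. Section 4 proves the theorem. Section 5 treats the remaining certificates of [7].

## 2 Preliminaries

**Notation.** For $0<m\le L$, let $\mathcal F(m,L)$ be the set of $m$-strongly convex functions whose gradient is $L$-Lipschitz. Norms and inner products are Euclidean for vectors and Frobenius for matrices. We identify a symmetric matrix $Q$ with its quadratic form $Q(z):=z^{\mathsf T}Qz$. For a tuple $Z=(Z_1,\dots,Z_r)$ of $n\times d$ matrices, square brackets mean that the form is evaluated entry by entry and summed:

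$$Q[Z]:=\sum_{i=1}^n\sum_{\ell=1}^d Q\big((Z_1)_{i\ell},\dots,(Z_r)_{i\ell}\big)=\sum_{s,t=1}^rQ_{st}\langle Z_s,Z_t\rangle .$$

For an $n\times d$ matrix $Y$, the *mean* $\bar Y$ is obtained by replacing every row with the average row. The *deviation* is $\hat Y:=Y-\bar Y$. Both operations act on tuples componentwise.

The columns of a mean are constant and those of a deviation sum to zero. Every mean is therefore orthogonal to every deviation, and

$$Q[Z]=Q[\hat Z]+Q[\bar Z]. \tag{3}$$

Let $W$ be a gossip matrix whose second-largest eigenvalue modulus is at most $\sigma$. Its rows and columns sum to one, and its eigenvalues on the zero-sum vectors lie in $[-\sigma,\sigma]$. Hence

$$\overline{WY}=\bar Y=W\bar Y,\qquad \|W\hat Y\|\le\sigma\|\hat Y\|. \tag{4}$$

The functions enter only through the following classical inequality [4, Theorem 2.1.12], on which the earlier proofs also rely. We include a proof for completeness; see [10] for a similar use of two-sided Taylor bounds.

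**Proposition 1.** *Let $f\in\mathcal F(m,L)$ and $y,z\in\mathbb{R}^d$. Then $x:=y-z$ and $u:=\nabla f(y)-\nabla f(z)$ satisfy $\langle u-mx,\,Lx-u\rangle\ge0$.*

**Proof.** The remainder $D(s,r):=f(s)-f(r)-\langle\nabla f(r),s-r\rangle$ is at least $\frac m2\|s-r\|^2$ by strong convexity, and at most $\frac L2\|s-r\|^2$ by integration of the Lipschitz bound. Thus, for every $t\in\mathbb{R}^d$,

$$\begin{aligned}\langle u,2t-x\rangle&=D(z+t,z)+D(y-t,y)-D(z+t,y)-D(y-t,z)\\&\le L\|t\|^2-m\|t-x\|^2 .\end{aligned}$$

With $v:=u-mx$, this reads $\langle v,2t-x\rangle\le(L-m)\|t\|^2$. If $L=m$, it forces $v=0$. Otherwise, the choice $t=v/(L-m)$ gives $\langle v,(L-m)x-v\rangle\ge0$, which is the claim. ∎

## 3 Scalar form of the reduced SDP

This section restates the hypothesis of [7, Theorem 7]. A solution of the σ-SDP consists of a rate $\rho>0$, two $3\times3$ matrices $P_1,P_2\succ0$, and multipliers $\lambda_1,\lambda_2,\lambda_3\ge0$. The data matrices in [7] act on a state $\xi=(a,b,g)$ and an input $\omega=(u,p,q)$ by

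$$\begin{aligned}
A_1\xi+B_1\omega&=\big(a-\tfrac12b+\eta(g-u)+p+q,\ a,\ u\big),& F_1\xi+G_1\omega&=0,\\
A_2\xi+B_2\omega&=\big(2a-b+\eta(g-u)+p+q,\ a,\ u\big),& F_2\xi+G_2\omega&=(a-b+\eta g,\ p,\ q).
\end{aligned}$$

In both cases the output is $(a,a,-\frac12b)$. Put

$$S(a,u):=-2mLa^2+2(m+L)au-2u^2=2(u-ma)(La-u).$$

For $i=1,2$, the matrix inequality [7, Eq. (7)] says that whenever $F_i\xi+G_i\omega=0$,

$$P_i(A_i\xi+B_i\omega)+\lambda_1S(a,u)+\lambda_2(\sigma^2a^2-p^2)+\lambda_3(\tfrac14\sigma^2b^2-q^2)\le\rho^2P_i(\xi).$$

For $i=1$ there is no constraint. So, for all real $a,b,g,u,p,q$,

$$\begin{aligned}
&P_1\big(a-\tfrac12b+\eta(g-u)+p+q,\ a,\ u\big)+\lambda_1S(a,u)\\
&\qquad+\lambda_2(\sigma^2a^2-p^2)+\lambda_3(\tfrac14\sigma^2b^2-q^2)\le\rho^2P_1(a,b,g).
\end{aligned}\tag{5}$$

For $i=2$ the constraint gives $p=q=0$, so the terms in $\lambda_2$ and $\lambda_3$ are nonnegative. Dropping them leaves

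$$P_2(a-\eta u,\ a,\ u)+\lambda_1S(a,u)\le\rho^2P_2(a,b,g)\qquad\text{whenever }a=b-\eta g. \tag{6}$$

Table 1 of [7] lists a variant in which the last two outputs vanish for $i=2$. That variant is exactly (5)–(6). We assume only (5)–(6), and so cover both versions.

## 4 Analysis via deviations from the mean

**Theorem 2** (σ-SDP [7]). *Let $f_1,\dots,f_n\in\mathcal F(m,L)$, and let $W$ and $V$ be gossip matrices with second-largest eigenvalue modulus at most $\sigma$. If $\rho>0$, $P_1,P_2\succ0$, and $\lambda_1,\lambda_2,\lambda_3\ge0$ satisfy (5) and (6), then for every run of EXTRA there is a $c>0$ such that*

$$\|x_i^k-x^\star\|\le c\,\rho^k\qquad\text{for all }i,k.$$

**Proof.** Let $X^k$ and $U^k$ be the $n\times d$ matrices with rows $x_i^k-x^\star$ and $\nabla f_i(x_i^k)-\nabla f_i(x^\star)$. Since the rows of $W$ and $V$ sum to one, (2) becomes

$$X^{k+2}=X^{k+1}-\tfrac12X^k+\eta(U^k-U^{k+1})+WX^{k+1}-\tfrac12VX^k. \tag{7}$$

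By (4), the means satisfy (7), and hence so do the deviations. For the means, (7) says that $\bar X^{k+1}-\bar X^k+\eta\bar U^k$ does not depend on $k$. It vanishes at $k=0$ by the initialization and $\sum_i\nabla f_i(x^\star)=0$. Therefore

$$\bar X^{k+1}=\bar X^k-\eta\bar U^k\qquad\text{for all }k\ge0. \tag{8}$$

Write $Z^k:=(X^{k+1},X^k,U^k)$. Apply (5) entry by entry with

$$(a,b,g)=\hat Z^k,\qquad(u,p,q)=\big(\hat U^{k+1},\ W\hat X^{k+1},\ -\tfrac12V\hat X^k\big),$$

and sum over the entries. By (4), the sums multiplying $\lambda_2$ and $\lambda_3$ are nonnegative and may be dropped. In the same way, apply (6) with $(a,b,g)=\bar Z^k$ and $u=\bar U^{k+1}$, as (8) permits. By (7) and (8), the results are

$$\begin{aligned}
P_1[\hat Z^{k+1}]+\lambda_1S[\hat X^{k+1},\hat U^{k+1}]&\le\rho^2P_1[\hat Z^k],\\
P_2[\bar Z^{k+1}]+\lambda_1S[\bar X^{k+1},\bar U^{k+1}]&\le\rho^2P_2[\bar Z^k].
\end{aligned}\tag{9}$$

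Add these inequalities. By (3), the two $S$ terms combine into $\lambda_1S[X^{k+1},U^{k+1}]$, which is nonnegative by Proposition 1 applied to each row. Thus $E^k:=P_1[\hat Z^k]+P_2[\bar Z^k]$ satisfies $E^{k+1}\le\rho^2E^k$. Choose $\mu>0$ with $P_1,P_2\succeq\mu I$. Then

$$\mu\|x_i^k-x^\star\|^2\le\mu\|\hat X^k\|^2+\mu\|\bar X^k\|^2\le E^k\le\rho^{2k}E^0,$$

so any $c>0$ with $c^2\ge E^0/\mu$ will do. ∎

**Remark 3.** *The proof uses the gossip matrices only through (4), one iteration at a time. They may therefore be nonsymmetric and vary with $k$, provided (4) holds at each step. Robustness of this kind was established for a related SDP in [8].*

**The eigenvalue condition.** The statement in [7] refers to the "second-largest eigenvalue", and its proof uses $\|W-\frac1n11^{\mathsf T}\|_2\le\sigma$. This is the modulus condition of Theorem 2. The following example shows that the theorem would be false for signed eigenvalues, so nothing is lost by our wording.

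Take $m=L=\eta=1$, $\sigma=0$, $\rho^2=\frac78$, $\lambda_1=\lambda_2=\lambda_3=9$, and

$$P_1(a,b,g)=a^2+2(g-\tfrac12b)^2+\tfrac18b^2,\qquad P_2(a,b,g)=4a^2+b^2+g^2 .$$

Put $e:=u-a$ and $w:=g-\frac12b$, so that $\lambda_1S(a,u)=-18e^2$. The bounds $(s+t)^2\le\frac32s^2+3t^2$ and $(p+q-e)^2\le3(p^2+q^2+e^2)$ give

$$\begin{aligned}
P_1(w-e+p+q,\ a,\ a+e)&\le\tfrac78a^2+\tfrac32w^2+15e^2+9p^2+9q^2,\\
P_2(-e,\ a,\ a+e)&\le\tfrac52a^2+7e^2 .
\end{aligned}$$

These imply (5) and (6). Since $\sigma=0$, both versions of the σ-SDP are feasible.

Now let $n=2$, $d=1$, $f_1(x)=f_2(x)=\frac12x^2$, and

$$W=V=\begin{bmatrix}1/4&3/4\\3/4&1/4\end{bmatrix}.$$

The second eigenvalue is $-\frac12\le\sigma$. However, $\delta^k:=(-1)^k(x_1^k-x_2^k)$ satisfies $\delta^1=\frac32\delta^0$ and $\delta^{k+2}=\frac12\delta^{k+1}+\frac34\delta^k$. If $\delta^0=1$, then $\delta^k\ge1$ for all $k$, and the agents do not converge to a common point.

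## 5 Verifying the other certificates

Table 1 of [7] also gives σ-SDPs for two further algorithms, and [7, Theorem 3] gives an SDP for known gossip matrices. Each is verified by a similar substitution. We keep the definitions of $X^k$ and $U^k$.

**NIDS [3].** In the form encoded by the table, the iteration starts from $x_i^1=x_i^0-\eta\nabla f_i(x_i^0)$ and obeys

$$X^{k+2}=X^{k+1}-\tfrac12Y^k+WX^{k+1}-\tfrac12VY^k,\qquad Y^k:=X^k+\eta(U^{k+1}-U^k).$$

With $y:=b+\eta(u-g)$, its σ-SDP consists of (6) and

$$P_1(a-\tfrac12y+p+q,\ a,\ u)+\lambda_1S(a,u)+\lambda_2(\sigma^2a^2-p^2)+\lambda_3(\tfrac14\sigma^2y^2-q^2)\le\rho^2P_1(a,b,g).$$

The means again satisfy (8). Substituting as before, but with $q=-\frac12V\hat Y^k$, gives (9) and hence the rate $\rho$.

**The algorithm of Qu and Li [5].** The iteration is

$$X^{k+1}=WX^k-\eta T^k,\qquad T^{k+1}=VT^k+U^{k+1}-U^k,$$

where $T^0$ has rows $\nabla f_i(x_i^0)$. Averaging shows that $\bar T^k=\bar U^k$ for all $k$. The σ-SDP reads

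$$\begin{aligned}
P_1(p-\eta b,\ q+u-g,\ u)+\lambda_1S(p-\eta b,u)+\lambda_2(\sigma^2a^2-p^2)+\lambda_3(\sigma^2b^2-q^2)&\le\rho^2P_1(a,b,g),\\
P_2(a-\eta b,\ u,\ u)+\lambda_1S(a-\eta b,u)&\le\rho^2P_2(a,b,b).
\end{aligned}$$

Set $Z^k:=(X^k,T^k,U^k)$. Apply the first inequality to $(\hat Z^k,\hat U^{k+1},W\hat X^k,V\hat T^k)$ and the second to $(\bar Z^k,\bar U^{k+1})$. Summing over entries gives (9), and the rest of the proof is unchanged.

**Known gossip matrices.** Consider EXTRA with $f_i\in\mathcal F(m_i,L_i)$. The SDP of [7, Theorem 3] asks for a positive definite form $P$ on $\mathbb{R}^{3n}$ such that

$$P\big(a-\tfrac12b+\eta(g-u)+Wa-\tfrac12Vb,\ a,\ u\big)+2\sum_{i=1}^n(u_i-m_ia_i)(L_ia_i-u_i)\le\rho^2P(a,b,g)$$

for all $a,b,g,u\in\mathbb{R}^n$ with $\sum_i(a_i-b_i+\eta g_i)=0$. By (8), this applies to each of the $d$ columns of $(X^{k+1},X^k,U^k,U^{k+1})$. After summing over columns, the second term is nonnegative by Proposition 1. By (7), the sum $E^k$ of $P$ over the columns of $(X^{k+1},X^k,U^k)$ then satisfies $E^{k+1}\le\rho^2E^k$. Since $P\succ0$, the rate $\rho$ follows.
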